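# Worst-case photon cost of the $\ell_2$ data term in $\ell_2-\ell_0$ localization microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\ell_2-\ell_0$ approach to single-molecule localization fits Poisson data by least squares. For one fluorophore without background, this multiplies the position variance by $16/9$. We determine how the worst-case loss grows for $k$ fluorophores. The loss is the largest ratio, over linear combinations of positions and intensities, between the variances of the least-squares and Poisson likelihood solutions. We assume a Gaussian point spread function, known $k$ and known background, and take the limit of long exposure followed by that of an ideal sensor. For identical fluorophores without background, the worst loss over all planar configurations is $9^k$, up to a power of $k$. We obtain the corresponding law at every peak-to-background ratio $R\ge1$. For the position of one of $k$ identical aligned fluorophores along their line, without background, the sharp base is $4$. For arbitrary intensities, fixed $k\ge2$ and $R\to\infty$, the worst loss is $R^{1-1/k+o(1)}$.

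## 1. Introduction

Single-molecule localization microscopy (SMLM) is limited by the number of photons that a fluorophore emits. Suppose that $N$ photons are collected from an isolated fluorophore, with no background, through a Gaussian point spread function (PSF) of width $\sigma$. The asymptotic variance of each coordinate is

$$\frac{\sigma^2}{N}\ \text{ for maximum likelihood},\qquad \frac{16}{9}\,\frac{\sigma^2}{N}\ \text{ for least squares}; \tag{1}$$

see [1, 2]. A quadratic data term is therefore fairly cheap for isolated spots.

In high-density acquisitions, several spots must be fitted together. Bechensteen, Blanc-Féraud and Aubert [3] do this with a least-squares term and an $\ell_0$ constraint or penalty. They give exact biconvex reformulations and two algorithms, CoBic and PeBic. They also point out that Poisson noise dominates in SMLM, and suggest a Poisson data term as a continuation.

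We ask how much that change can gain. We compare global minimizers, so the difference cannot be removed by a better solver, another exact reformulation or a finer grid.

## 2. Direct and inverse problem

### 2.1. The photon counting model

We take $\sigma$ as the unit of length and write $g(y)=e^{-|y|^2/2}$ and $g_z=g(\cdot-z)$ on $\mathbb R^2$. There are $k$ fluorophores, with distinct positions $z_j$ and intensities $c_j>0$. With a known background $b\ge0$, the photon flux and the contrast are

$$f=b+\sum_{j=1}^k c_jg_{z_j},\qquad R=\max_j c_j/b, \tag{2}$$

where $R=\infty$ if $b=0$. The positions and intensities form the unknown $\theta\in\mathbb R^{3k}$, and $J=\nabla_\theta f$.

The sensor is a square divided into $M\times M$ pixels $\Pi_p$. Put $f_p=\int_{\Pi_p}f$ and $\beta_p=b|\Pi_p|$. After an exposure $\nu$, the counts $\nu d_p$ are independent Poisson variables with means $\nu f_p$.

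As in [3], the reconstruction $x$ lives on a grid $L$ times finer, and $A$ convolves with $g$ and sums blocks of $L\times L$ nodes. We normalize $A$ so that its entry $(p,z)$ is a Riemann sum for $\int_{\Pi_p}g_z$.

### 2.2. Two formulations of the inverse problem

We compare the constrained problem of [3] with its Poisson counterpart:

$$\min_{x\ge0,\ \|x\|_0\le k}\ \tfrac12\|Ax+\beta-d\|^2, \tag{3}$$

$$\min_{x\ge0,\ \|x\|_0\le k}\ \sum_p\big[(Ax+\beta)_p-d_p\log(Ax+\beta)_p\big]. \tag{4}$$

When $M\ge 2k$, $\nu\to\infty$ and $L/\sqrt\nu\to\infty$, both rescaled errors $\sqrt\nu(\hat\theta-\theta)$ are asymptotically normal (Proposition 1). We then let the pixels shrink and the sensor fill the plane. For this *ideal sensor*, which is also the setting of (1), the covariances are

$$\Sigma_2=G^{-1}VG^{-1},\qquad \Sigma_P=F^{-1},\qquad G=\int JJ^T,\quad V=\int JJ^Tf,\quad F=\int \frac{JJ^T}{f}. \tag{5}$$

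The matrix $\Sigma_P$ is the Cramér–Rao bound. We define the *loss*, and the loss on coordinate $i$, by

$$\Lambda=\max_{\omega\ne0}\frac{\omega^T\Sigma_2\,\omega}{\omega^T\Sigma_P\,\omega},\qquad \Lambda_i=\frac{(\Sigma_2)_{ii}}{(\Sigma_P)_{ii}}\le\Lambda .$$

Thus (3) needs $\Lambda$ times more photons to be as precise as (4) in every direction of the parameter space.

### 2.3. State of the art on the efficiency of least squares

**One fluorophore.** The factor $16/9$ is due to Mortensen et al. [2]. Abraham et al. [4] compare the two estimators in simulations.

**Several fluorophores.** Sun [5] studies the growth of the Cramér–Rao bound with the density. Tsang [6] expresses this bound for subdiffraction objects through orthogonal polynomials. Noise amplification for clustered positive sources is studied in [7, 8]. These works measure the difficulty of the problem, whereas $\Lambda$ measures the additional cost of the data term.

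**General regression.** The closest upper bound known to us is the Kantorovich inequality [9, 10]. With $\kappa=\sup f/\inf f$, it gives

$$\Lambda\le\frac{(1+\kappa)^2}{4\kappa}\le1+\frac{kR}{4}. \tag{6}$$

It ignores the shape of the PSF and gives no information when $b=0$.

**Other data terms.** Relaxations of $\ell_0$ problems with weighted or non-quadratic data terms have appeared since [3]; see [11, 12].

**Contribution:** We give upper bounds on $\Lambda$ that require no separation between fluorophores, together with matching examples. Section 3 describes the bounds and Section 4 the examples. Section 6 contains the theorems and proofs. The main tool, Lemma 5, shows that a sum of $n$ Gaussians, however its centres are arranged, obeys essentially the decay bound of a Hermite function of degree $n$.

**Notations:**

- For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to unweighted $L^2$.
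- $T$ is the span of the components of $J$, that is, of the $g_{z_j}$, $\partial_1g_{z_j}$ and $\partial_2g_{z_j}$. The space $T_i$ is spanned by all components except $J_i$.
- $P$ is the orthogonal projector onto $T$, and $K(y,y')=J(y)^TG^{-1}J(y')$ is its kernel.
- $h_j$ are the orthonormal Hermite functions, and $H_n(\xi,\xi')=\sum_{j<n}h_j(\xi)h_j(\xi')$.
- $c$ and $C$ are positive constants, absolute unless stated otherwise.

## 3. Sharp bounds on the loss

Set $I(t)=0$ for $t\le1$, and for $t\ge1$ set

$$I(t)=2\int_1^t\sqrt{1-1/s}\,ds=2\sqrt{t(t-1)}-2\log\big(\sqrt t+\sqrt{t-1}\big).$$

For $\tau\in[0,\infty]$, define

$$\varphi(\tau)=\max_{t\ge0}\,\big[\min(t,\tau)-I(t)\big]=\begin{cases}\tau,&\tau\le1,\\ \tau-I(\tau),&1\le\tau\le4/3,\\ \log3,&\tau\ge4/3.\end{cases}$$

For $k$ identical fluorophores and $R\ge1$, the worst loss is

$$\Phi(k,R)=\exp\Big(2k\,\varphi\Big(\frac{\log R}{2k}\Big)\Big),$$

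up to a power of $k$ (Theorem 1). When $R\le e^{2k}$, we have $\Phi=R$. Hence about $\frac12\log R$ identical fluorophores suffice to reach (6), up to logarithms. When $R\ge e^{8k/3}$, we have $\Phi=9^k$, however dark the background is.

With unequal intensities, two fluorophores already give an unbounded loss. For fixed $k\ge2$, the worst loss is $R^{1-1/k+o(1)}$ as $R\to\infty$ (Theorem 3). This replaces the exponent $1$ in (6) by the optimal one.

## 4. Extremal configurations and numerical values

For identical fluorophores, the lower bound comes from a tight aligned cluster. Without background, the loss on each position along the line tends to

$$\gamma_k=\Big(\frac2{\sqrt3}\Big)^{2k+1}\mathcal P_{2k-1}\Big(\frac2{\sqrt3}\Big)\ \sim\ \frac{4^k}{\sqrt{3\pi k}}, \tag{7}$$

where $\mathcal P_m$ is the Legendre polynomial (Theorem 2). For $k\ge2$, both variances diverge as the cluster shrinks, and (7) is the limit of their ratio.

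**Table 1. Limiting loss on a position in an aligned cluster.**

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_k$ | $16/9$ | $352/81\approx4.35$ | $13.3$ | $44.7$ | $158$ |

For unequal intensities, the example is well separated. It consists of one bright fluorophore followed by a chain of dim ones. Least squares passes the shot noise of the bright spot along the chain, and the loss appears in the position of the last fluorophore.

## 5. Conclusion

The factor $16/9$ does not describe the cost of least squares for several fluorophores. In the worst case, the Poisson data term suggested in [3] gains an exponential factor in $k$, or a power of the contrast. We have identified the base and the exponent.

These results concern long exposures and global minimizers, and do not predict Jaccard indices on a given dataset. The lower bounds carry over to sufficiently large and fine sensors by Proposition 1. The upper bounds are proved only for the ideal sensor, and the powers of $k$ are not optimized. For a single position among identical fluorophores that need not be aligned, we only locate the worst-case base between $4$ and $9$.

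## 6. Mathematical justification of the bounds

The three theorems concern the covariances (5).

**Theorem 1 (Identical fluorophores).** *Let $k\ge1$, $R\in[1,\infty]$, $c_j=1$ and $b=1/R$. Then*

$$c\,k^{-5/2}\,\Phi(k,R)\le\sup_{z_1,\dots,z_k}\Lambda\le C\,k^{7}\,\Phi(k,R).$$

**Theorem 2 (Positions on a line).** *Let $c_j=1$ and $0\le b\le1$, and let the $z_j$ lie on the first axis. Let $i$ index the first coordinate of one fluorophore. Then $\Lambda_i\le(k+1)4^k$. If $b=0$ and all the $z_j$ tend to $0$, then $\Lambda_i\to\gamma_k$.*

**Theorem 3 (Arbitrary intensities).** *Fix $k\ge2$.*

1. *For every $\varepsilon>0$, every configuration of contrast $R\in[1,\infty)$ satisfies $\Lambda\le C_{k,\varepsilon}R^{1-1/k+\varepsilon}$.*
2. *For all large $R$, some configuration of contrast $R$ has a position coordinate with $\Lambda_i\ge R^{1-1/k}(\log R)^{-C_k}$.*

We use four classical facts.

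**(F1)** A nonzero sum $\sum_j q_j(\xi)e^{s_j\xi}$, with real polynomials $q_j$ and distinct real $s_j$, has fewer than $\sum_j(1+\deg q_j)$ real zeros, counted with multiplicity.

**(F2)** See [13]. We have $h_j=(2^j/(\sqrt\pi\, j!))^{1/2}p_j(\xi)e^{-\xi^2/2}$, where $p_0=1$ and $p_{j+1}=\xi p_j-\frac j2p_{j-1}$. Mehler's formula gives, for $0<q<1$,

$$\sum_jq^jh_j(\xi)^2=\big(\pi(1-q^2)\big)^{-1/2}\exp\Big(-\frac{1-q}{1+q}\,\xi^2\Big).$$

For even $n$, we have $h_n(0)^2=\pi^{-1/2}2^{-n}\binom n{n/2}$, and the Christoffel–Darboux formula gives

$$H_n(0,\xi)^2=\frac n{2\xi^2}\,h_n(0)^2\,h_{n-1}(\xi)^2.$$

**(F3)** The Harish-Chandra–Itzykson–Zuber formula [14] states that

$$\det(e^{s_i\xi_j})_{i,j\le n}=C_n\prod_{i<j}(s_j-s_i)(\xi_j-\xi_i)\int_{U(n)}\exp\Big(\sum_{i,j}s_i\xi_j|U_{ij}|^2\Big)dU,$$

where $C_n>0$ and $dU$ is the Haar measure.

**(F4)** Borwein and Erdélyi [15] proved that $|E'(0)|\le\frac{2n-1}{\delta}\max_{[-\delta,\delta]}|E|$ for every real combination $E$ of $n$ real exponentials.

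We first prove six lemmas, and then the theorems.

**Lemma 1.**

*(a) $\Lambda\le\sup f\cdot\int K(y,y)/f(y)\,dy$.*

*(b) $\Lambda\ge\sup_{u\in L^2\setminus\{0\}}\int(Pu)^2f\big/\int u^2f$, with equality if $b>0$.*

*(c) Let $\psi_i=(G^{-1}J)_i$, and let $\psi$ be any nonzero element of $T$ orthogonal to $T_i$. Then*

$$\Lambda_i=\int\psi_i^2f\cdot\min_{v\in J_i+T_i}\int\frac{v^2}f=\frac{\int\psi^2f}{\|\psi\|^4}\cdot\min_{v\in\psi+T_i}\int\frac{v^2}f .$$

*Proof.* (a) We have $\Sigma_2\preceq(\sup f)G^{-1}$ and $G^{-1}\preceq\operatorname{tr}(G^{-1}F)F^{-1}$. The trace equals the integral.

(b) Put $\omega=\int uJ$. Then $Pu=\omega^TG^{-1}J$, so $\omega^T\Sigma_2\omega=\int(Pu)^2f$. Bessel's inequality in $L^2(f)$, for the span of the $J_l/f$, gives $\omega^TF^{-1}\omega\le\int u^2f$. If $b>0$, every $\omega$ is obtained, with equality, from $u=\omega^TF^{-1}J/f\in L^2$.

(c) We have $(\Sigma_2)_{ii}=\int\psi_i^2f$. The first minimum is $1/(F^{-1})_{ii}$, by the Schur complement formula. If $\psi$ is the component of $J_i$ orthogonal to $T_i$, then $\psi_i=\psi/\|\psi\|^2$. This gives the second expression, which is invariant under rescaling $\psi$. □

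The next argument follows [16].

**Lemma 2.** *Let $E$ belong to a translation-invariant space of real-analytic functions on $\mathbb R^2$, of dimension at most $n$. Then $v=gE$ satisfies $v(0)^2\le e^2n\int_{[-1,1]^2}v^2$.*

*Proof.* Take a basis $(e_l)$ of this space that is orthonormal in $L^2([0,1]^2)$. Some $y^0\in[0,1]^2$ satisfies $\sum_le_l(y^0)^2\le n$. The Cauchy–Schwarz inequality for $E(\cdot-y^0)$ at $y^0$ gives $E(0)^2\le n\int_{[-1,1]^2}E^2$. On this square, $g^2\ge e^{-2}$. □

The next lemma is a uniform form of the Plancherel–Rotach estimates [13].

**Lemma 3.** *(a) If $t>1$ and $s=\sqrt{1-1/t}$, then for every $\xi$,*

$$H_n(\xi,\xi)\le(\pi s)^{-1/2}e^{-nI(t)}e^{-s(\xi^2-2nt)}.$$

*(b) If $n$ is even, $1\le t\le2$ and $\xi=\sqrt{2nt}$, then $H_n(0,\xi)^2\ge c\,n^{-1}e^{-nI(t)}$.*

*Proof.* (a) Apply Mehler's formula with $q=(1-s)/(1+s)$. Use $H_n(\xi,\xi)\le q^{-n}\sum_jq^jh_j(\xi)^2$, together with $1-q^2\ge s$ and $q^{-n}e^{-2nts}=e^{-nI(t)}$.

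(b) For $0\le u\le n$, let $\lambda_u=(\xi+\sqrt{\xi^2-2u})/2$. This function decreases and satisfies $\lambda_u=\xi-u/(2\lambda_u)$. By induction, the recurrence in (F2) gives

$$\lambda_j\le p_{j+1}(\xi)/p_j(\xi)\le\xi\qquad(0\le j<n).$$

Integrating by parts with $u=2\lambda_u(\xi-\lambda_u)$, we get

$$\log p_n(\xi)\ge\int_0^n\log\lambda_u\,du=n\log\lambda_n+(\xi-\lambda_n)^2 .$$

Since $\lambda_n=\sqrt{n/2}\,(\sqrt t+\sqrt{t-1})$, it follows that

$$h_n(\xi)^2\ge\frac{n^ne^{-n}}{\sqrt\pi\,n!}\,e^{-nI(t)}\ge c\,n^{-1/2}e^{-nI(t)}.$$

The upper bound on $p_n/p_{n-1}$ gives $h_{n-1}(\xi)^2\ge h_n(\xi)^2/(4t)$. We conclude with (F2) and $h_n(0)^2\ge cn^{-1/2}$. □

The following comparison is in the spirit of Smith's improvement theorem [17].

**Lemma 4.** *Let $w$ be a combination of at most $n$ functions $e^{-(\xi-s_i)^2/2}$ with $s_i\ge0$. If $\int_{-\infty}^{\xi_0}H_n(\xi,\xi)\,d\xi\le\frac12$, then*

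$$w(\xi_0)^2\le2H_n(\xi_0,\xi_0)\,\|w\|^2 .$$

*Proof.* We may assume that there are exactly $n$ distinct $s_i$. In the span of the $e^{s_i\xi}$, let $E$ minimize $\int_{\xi_0}^\infty E^2e^{-\xi^2}$ subject to $E(\xi_0)=1$. It suffices to show that the minimum is at least $1/(2H_n(\xi_0,\xi_0))$.

For this weighted integral, $E$ is orthogonal to every element of the span that vanishes at $\xi_0$. Suppose that $E$ changes sign only $m\le n-2$ times on $(\xi_0,\infty)$. Choose a nonzero $\tilde E$ in the span that vanishes at these $m$ points, at $\xi_0$, and at $n-2-m$ points to the left of $\xi_0$. By (F1), these zeros are simple and there are no others. Then $E\tilde E$ has constant sign on $(\xi_0,\infty)$, which contradicts orthogonality.

So $E$ has $n-1$ distinct zeros $\xi_1,\dots,\xi_{n-1}$. It is therefore proportional to the determinant in (F3) with $\xi_n=\xi$. Hence $E=pQ$, where $p$ is a polynomial of degree $n-1$ and $Q$ is the unitary integral, normalized by $Q(\xi_0)=1$.

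Since all $s_i\ge0$, the function $Q$ is positive and nondecreasing. Thus $p(\xi_0)=1$ and $|p|\le|E|$ on $(\xi_0,\infty)$. The function $\phi=pe^{-\xi^2/2}$ lies in the span of $h_0,\dots,h_{n-1}$, so $\phi(\xi)^2\le H_n(\xi,\xi)\|\phi\|^2$. Consequently,

$$\int_{\xi_0}^\infty E^2e^{-\xi^2}\ge\int_{\xi_0}^\infty\phi^2\ge\frac12\|\phi\|^2\ge\frac{e^{-\xi_0^2}}{2H_n(\xi_0,\xi_0)}.$$

Here $Ee^{-\xi^2/2}$ takes the value $e^{-\xi_0^2/2}$ at $\xi_0$. The target $1/(2H_n(\xi_0,\xi_0))$ stated above is to be read after division by the square of this value, and the lemma follows by homogeneity. □

**Lemma 5.** *Let $v$ be a combination of at most $n$ functions $g_\zeta$ whose centres are at distance at least $r$ from $y$. Then*

$$v(y)^2\le Cn^3(1+r^2)\,e^{-nI(r^2/2n)}\,\|v\|^2 .$$

*The same bound holds for $v\in T$, with $n=2k$ and $r=\min_j|y-z_j|$.*

*Proof.* Take $y=0$, and put $t=r^2/(2n)$ and $\eta=e^{-nI(t)}$. If $\eta\ge1/(400n)$, Lemma 2 gives the result.

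Otherwise $t>1$ and $nI(t)\ge1$. Then $s=\sqrt{1-1/t}\ge1/(2n)$. This is clear for $t\ge2$, and follows from $I(t)\le2s$ for $t\le2$.

We reduce to one dimension by taking spherical means in $\mathbb R^3$. Write $v=\sum_i\alpha_ig_{\zeta_i}$ and $r_i=|\zeta_i|\ge r$, and set

$$w(\xi)=\sum_i\frac{\alpha_i}{2r_i}\,e^{-(\xi-r_i)^2/2}.$$

Then $v(0)=2w'(0)$. The mean of $v(y_1,y_2)e^{-y_3^2/2}$ on the sphere of radius $\xi$ is $(w(\xi)-w(-\xi))/\xi$. Averaging decreases the $L^2$ norm, so

$$4\pi\int_0^\infty\big(w(\xi)-w(-\xi)\big)^2d\xi\le\sqrt\pi\,\|v\|^2. \tag{8}$$

For $\xi\le1/r$, we have $(r-\xi)^2\ge r^2-2+(1/r-\xi)^2$. Lemma 3(a) then gives

$$H_n(\xi-r,\xi-r)\le e^2(\pi s)^{-1/2}\,\eta\,e^{-s(1/r-\xi)^2}.$$

The integral of the right side over $\xi\le1/r$ is $e^2\eta/(2s)\le1/50$. Lemma 4 therefore applies to $w(\cdot+r)$ at every point $\xi-r$ with $\xi\le1/r$. It yields

$$\int_{-\infty}^0w^2\le\frac{\|w\|^2}{25},\qquad \max_{|\xi|\le1/r}w(\xi)^2\le C\sqrt n\,\eta\,\|w\|^2 .$$

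By the first inequality, $w(\xi)-w(-\xi)$ has norm at least $\|w\|/2$ on $(0,\infty)$. So (8) gives $\|w\|\le\|v\|$. Now apply (F4) to $e^{\xi^2/2}w(\xi)$ with $\delta=1/r<1$. The second inequality gives $w'(0)^2\le Cn^{5/2}r^2\eta\|v\|^2$, as required.

Finally, an element of $T$ involves one Gaussian and one directional derivative at each $z_j$. Replacing the derivatives by difference quotients gives combinations of $2k$ Gaussians. These converge pointwise and in $L^2$, and the bound is continuous in $r$. □

**Lemma 6.** *Let $c_j=1$, fix $b\ge0$, and let the $z_j$ tend to $0$ on the first axis. Then $f\to f_*=b+kg$ uniformly, and $T$ has a basis converging to a basis of*

$$T_*=\operatorname{span}\{h_j\otimes h_0\ (j<2k),\ \ h_j\otimes h_1\ (j<k)\}.$$

*Its Gram matrices with weights $1$, $f$ and $1/f$ converge to the corresponding matrices of the limit. For $i$ as in Theorem 2, the basis can be chosen so that all but one of its vectors span $T_i$, and their limits span the same generators with $h_{2k-1}\otimes h_0$ omitted.*

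*Proof.* List each abscissa twice, ending with that of the fluorophore indexed by $i$. Take the successive divided differences of $s\mapsto g_{(s,0)}$ on this list. Add those of $s\mapsto\partial_2g_{(s,0)}$ on the $k$ abscissas. These functions form a basis of $T$, and removing the last one of the first family leaves a basis of $T_i$.

Divided differences are averages of derivatives. They therefore tend to nonzero multiples of $\partial_1^jg$ and $\partial_1^j\partial_2g$. When all $|z_j|\le1$, they are bounded by $C_k(1+|y|)^{2k}e^{|y|}g$, while $f\ge ce^{-|y|}g$. Dominated convergence finishes the proof. □

*Proof of Theorem 1.* Put $n=2k$ and $\tau=(\log R)/n$.

**Upper bound.** At distance $r=\sqrt{2nt}$ from the nearest fluorophore, $1/f\le e^{n\min(t,\tau)}$. Also $\sup f\le k+1$. The quantity $K(y,y)=\max_{v\in T}v(y)^2/\|v\|^2$ is bounded by Lemma 5. Apply Lemma 1(a), and integrate over each Voronoi cell in polar coordinates, using $r\,dr=n\,dt$. This gives

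$$\Lambda\le Ck^7\int_0^\infty(1+t)\,e^{n[\min(t,\tau)-I(t)]}\,dt .$$

The bracket is at most $\varphi(\tau)$, and its slope is at most $1-\sqrt2$ for $t\ge2$. The integral is therefore at most $Ce^{n\varphi(\tau)}$.

**Lower bound.** Let $t_0=\min(\max(\tau,1),4/3)$, so that $\varphi(\tau)=\min(\tau,t_0)-I(t_0)$. Define

$$S=\big[\sqrt{2nt_0},\sqrt{2nt_0+2}\,\big],\qquad u(y)=H_n(0,y_1)\,\mathbf 1_S(y_1)\,h_0(y_2).$$

The interval $S$ has length at least $cn^{-1/2}$, and $I'\le2$. Lemma 3(b) therefore gives

$$\|u\|^2\ge cn^{-3/2}e^{-nI(t_0)}.$$

Let $P_*$ be the projector onto $T_*$. Then $(P_*u)(0)=\pi^{-1/4}\|u\|^2$, and $P_*u/g$ is a polynomial in $y_1$ of degree less than $n$. Since $f_*\ge k/e$ on $[-1,1]^2$, Lemma 2 gives

$$\int(P_*u)^2f_*\ge c\|u\|^4 .$$

On the support of $u$, we have $f_*\le2k\,e^{-n\min(\tau,t_0)}$. By Lemmas 1(b) and 6,

$$\sup\Lambda\ge\frac{\int(P_*u)^2f_*}{\int u^2f_*}\ge\frac ck\,e^{n\min(\tau,t_0)}\|u\|^2\ge c\,k^{-5/2}e^{n\varphi(\tau)}.\qquad\square$$

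*Proof of Theorem 2.* **Upper bound.** Translate and relabel so that the chosen fluorophore is $z_1=0$, and write $z_j=(\xi_j,0)$. For $s>0$, let $U_s$ be spanned by all the $g_{sz_j}$ and by the $\partial_1g_{sz_j}$ with $j\ge2$. It has dimension $2k-1$. Let

$$\psi=\sum_j(\alpha_jg_{sz_j}+\alpha_j'\partial_1g_{sz_j}),\qquad\alpha_1'=1,$$

be the component of $\partial_1g$ orthogonal to $U_s$, and put $\delta(s)=\|\psi\|^2$. By parity, $\psi$ is also orthogonal to the $\partial_2g_{sz_j}$.

Let $D=y_1+\partial_1$. Then $D-D^*=2\partial_1$ and $DD^*-D^*D=2$. For $z=(\xi,0)$,

$$Dg_z=\xi g_z,\qquad D\partial_1g_z=\xi\,\partial_1g_z-g_z .$$

Hence $DU_s\subset U_s$ and $D\psi\in U_s$. When we differentiate $\delta$, the derivatives of the coefficients drop out by orthogonality. We obtain

$$s\delta'(s)=-2\Big\langle\psi,\ \partial_1\Big(D\psi+\sum_j\alpha_j'g_{sz_j}\Big)\Big\rangle=\|D\psi\|^2-2\delta(s).$$

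We bound $\|D\psi\|$ by a trace argument of the type used by Berger and Shaw [18]. Let $(e_l)$ be an orthonormal basis of $U_s$. Invariance gives $\sum_{l,m}\langle e_m,D^*e_l\rangle^2=\sum_m\|De_m\|^2$. Therefore

$$\|D\psi\|^2=\sum_l\langle\psi,D^*e_l\rangle^2\le\delta\sum_l\operatorname{dist}(D^*e_l,U_s)^2=\delta\sum_l\big(\|D^*e_l\|^2-\|De_l\|^2\big)=2(2k-1)\,\delta .$$

Thus $s\delta'\le(4k-4)\delta$, and $\delta(\sqrt2)\le4^{k-1}\delta(1)$.

The map $g_z\mapsto\sqrt2\,e^{|z|^2/2}g_{\sqrt2z}$ extends to an isometry from the closed span of the $g_z$ in $L^2(1/g)$ into $L^2$, since both inner products equal $2\pi e^{z\cdot z'}$. Differentiation in $z$ shows that it sends $U_1$ onto $U_{\sqrt2}$, and $\partial_1g$ to $2\partial_1g$. As $f\ge g$,

$$\min_{v\in\partial_1g+T_i}\int\frac{v^2}f\le4\,\delta(\sqrt2)\le4^k\delta(1).$$

Lemma 1(c) and $f\le k+1$ give $\Lambda_i\le(k+1)4^k$.

**Limit.** Put $m=2k-1$. By Lemma 6, the limit is given by Lemma 1(c) with $\psi=h_m\otimes h_0$ and $f=kg$. The factor $k$ cancels, so we take $f=g$.

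The least value of $\int p^2e^{-\xi^2/2}$ over monic polynomials of degree $m$ is $\sqrt{2\pi}\,m!$. The minimum in Lemma 1(c) is therefore $2^{m+1}$. Mehler's formula gives

$$\sum_jq^j\int(h_j\otimes h_0)^2g=\frac23\big[(1-q)(1-q/3)\big]^{-1/2}=\frac23\sum_jq^j\,3^{-j/2}\,\mathcal P_j(2/\sqrt3).$$

Multiplying the coefficient of $q^m$ by $2^{m+1}$ gives $\gamma_k$. The singularity at $q=1$ shows that this coefficient is asymptotic to $\frac23\sqrt{3/(2\pi m)}$, which gives the equivalent in (7). □

*Proof of Theorem 3.* We normalize $b=1$. Constants may depend on $k$, and in part 1 on $\varepsilon$.

**Part 1.** Fix $0<\varepsilon<1/4$. For a subset $Z$ of the positions, let $T(Z)$ be the corresponding subspace of $T$. Since $I(t)\sim2t$, Lemma 5 shows that every unit vector $v\in T(Z)$ satisfies

$$|v(y)|\le Ce^{-(1-\varepsilon)\operatorname{dist}(y,Z)^2/2}. \tag{9}$$

Unit vectors attached to two subsets at distance $\Delta$ therefore have inner product at most $C_0e^{-(1-\varepsilon)\Delta^2/4}$ in absolute value.

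Choose $\Delta_0$ with $C_0e^{-\varepsilon\Delta_0^2/4}\le1/(6k)$. Join two positions when their distance is at most $\Delta_0$, and call the connected components groups. Each group has diameter at most $k\Delta_0$.

Take an orthonormal basis for each group. Together these form a basis $(e_l)$ of $T$, with Gram matrix $\mathrm{Id}+B$. The entries of $B$ vanish within a group. Between groups at distance $\Delta$, they are at most $(6k)^{-1}e^{-(1-2\varepsilon)\Delta^2/4}$ in absolute value. The Neumann series gives

$$K(y,y')=\sum_{m\ge0}(-1)^m\sum_{l_0,\dots,l_m}e_{l_0}(y)\,B_{l_0l_1}\cdots B_{l_{m-1}l_m}\,e_{l_m}(y').$$

There are $(3k)^{m+1}$ terms of order $m$, so the factors $(6k)^{-m}$ have a bounded sum. Bound the two end factors by (9). Then erase the loops in the sequence of groups, which can only increase the exponential factor. Finally, replace each group by one of its points. This changes each distance by a bounded amount, at the cost of another $\varepsilon$ in the exponent. We obtain

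$$K(y,y')^2\le C\max e^{-(1-3\varepsilon)\mathcal E},\qquad\mathcal E=|y-\zeta_1|^2+\frac12\sum_{l<m}|\zeta_{l+1}-\zeta_l|^2+|\zeta_m-y'|^2, \tag{10}$$

where the maximum is over nonempty chains of distinct positions $\zeta_1,\dots,\zeta_m$.

For every position $z$ and every such chain,

$$\mathcal E':=\mathcal E+\frac12|y-z|^2\ \ge\ \frac{|y'-z|^2}{2k}. \tag{11}$$

To see this, use $\sum_l|u_l|^2/w_l\ge|\sum_lu_l|^2/\sum_lw_l$ for positive weights $w_l$. If the chain avoids $z$, then $m\le k-1$, and the path $z,y,\zeta_1,\dots,\zeta_m,y'$ has total weight $2m+2\le2k$. If the chain contains $z$, its part from $z$ to $y'$ has total weight at most $2k-1$.

Set $\vartheta=(1-4\varepsilon)/k$. Then

$$c_j/f\le\min(R,1/g_{z_j})\le R^{1-\vartheta}g_{z_j}^{-\vartheta}.$$

By (10) and (11) with $z=z_j$,

$$\iint K(y,y')^2\,\frac{c_jg_{z_j}(y)}{f(y')}\,dy\,dy'\le CR^{1-\vartheta}\sum_{\text{chains}}\iint e^{-\varepsilon\mathcal E'}dy\,dy'\le CR^{1-\vartheta}.$$

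The Cauchy–Schwarz inequality now gives $\int(Pu)^2c_jg_{z_j}\le CR^{1-\vartheta}\int u^2f$. For the background, $\int(Pu)^2\le\int u^2f$. Lemma 1(b) proves part 1, after renaming $\varepsilon$.

**Part 2.** Define $a>0$ by $R=e^{2k^2a^2}$. Place the fluorophores on the first axis, with abscissas and intensities

$$\xi_1=0,\quad c_1=R,\qquad \xi_j=(2j-1)a,\quad c_j=1\quad(2\le j\le k).$$

Let $i$ index $\xi_k$, and put $e_{j,l}=h_l(\cdot-\xi_j)$. Rescaling the components of $J$ does not change $\Lambda_i$. We may therefore take them to be $e_{j,0}\otimes h_0$, $e_{j,1}\otimes h_0$ and $e_{j,0}\otimes h_1$. The last family is orthogonal to the other two.

We start with a local estimate. Let $w=\sum_j(\alpha_je_{j,0}+\alpha_j'e_{j,1})$ and $\xi_*\in\{2a,2ka\}$. For large $a$ and every $j$,

$$\int_{\xi_*}^{\xi_*+1/a}w^2\ \ge\ a^{-C}\big(\alpha_j^2+\alpha_j'^2\big)\,e^{-(\xi_*-\xi_j)^2}. \tag{12}$$

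Indeed, the numbers $\mu_j=(\xi_*-\xi_j)/a$ are distinct and independent of $a$, and

$$w(\xi_*+s/a)=\pi^{-1/4}e^{-s^2/(2a^2)}\sum_je^{-\mu_j^2a^2/2}\big(\alpha_j+\sqrt2\,\alpha_j'(\mu_ja+s/a)\big)e^{-\mu_js}.$$

The fixed functions $e^{-\mu_js}$ and $se^{-\mu_js}$ are linearly independent in $L^2(0,1)$, which proves (12).

Write the Gram matrix of the $e_{j,l}$ as $\mathrm{Id}+B$. For $j\ne j'$ and $\Delta=\xi_{j'}-\xi_j$, its block is

$$B_{jj'}=e^{-\Delta^2/4}\begin{pmatrix}1&-\Delta/\sqrt2\\ \Delta/\sqrt2&1-\Delta^2/2\end{pmatrix}.$$

Hence $\|B_{jj'}\|\le a^Ce^{-(j-j')^2a^2}$. The displayed $2\times2$ matrix has determinant $1$. So for $j\ge2$, the least singular value of $B_{j,j+1}$ is at least $a^{-C}e^{-a^2}$.

Expand the block $(2,k)$ of $(\mathrm{Id}+B)^{-1}$ as a sum over walks. The walk $2,3,\dots,k$, which is empty if $k=2$, contributes a matrix with least singular value at least $a^{-C}e^{-(k-2)a^2}$. In every other walk, the squared steps sum to at least $k-1$. These walks together contribute $O(a^Ce^{-(k-1)a^2})$.

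Thus $\psi_i=w\otimes h_0$, where the coefficients of $w$ satisfy $\alpha_2^2+\alpha_2'^2\ge a^{-C}e^{-2(k-2)a^2}$. On $[2a,2a+1/a]\times[-1,1]$, we have $f\ge cRe^{-2a^2}$. So (12), with $\xi_*=2a$ and $j=2$, gives

$$\int\psi_i^2f\ge a^{-C}R\,e^{-(2k-1)a^2}.$$

On the strip $[2ka,2ka+1/a]\times\mathbb R$, we have $f\le k+1$. Every $v\in J_i+T_i$ has the form $w\otimes h_0+\tilde w\otimes h_1$, with $\alpha_k'=1$. So (12), with $\xi_*=2ka$ and $j=k$, gives

$$\int v^2/f\ge a^{-C}e^{-a^2}.$$

By Lemma 1(c), $\Lambda_i\ge a^{-C}Re^{-2ka^2}=a^{-C}R^{1-1/k}$. □

It remains to connect (5) with the discrete problems. The argument is standard, and its identifiability step uses tensor products of Chebyshev systems, as in [19].

**Proposition 1.** *Fix a sensor with $M\ge2k$ that contains the $z_j$ in its interior. Let $\nu\to\infty$ and $L/\sqrt\nu\to\infty$. With probability tending to one, the global minimizers of (3) and (4) have exactly $k$ nonzero entries. After relabelling, $\sqrt\nu(\hat\theta-\theta)$ tends to a centred normal law. As the pixel size tends to zero and the sensor fills the plane, its covariance tends to $\Sigma_2$ for (3) and to $\Sigma_P$ for (4).*

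*The conclusion for (3) also holds when the sparsity constraint is replaced by a penalty $\lambda\|x\|_0$, with $\lambda\to0$ and $\lambda\nu\to\infty$.*

*Proof.* Consider a nonzero combination of one-dimensional Gaussians and their derivatives, with total multiplicity at most $2k$. By (F1), it cannot have zero integral on $2k$ disjoint intervals. Taking tensor products, pixel integration is injective on $T$ and on the span of any $2k$ functions $g_z$. In particular, the vectors $\bar J_p=\int_{\Pi_p}J$ span $\mathbb R^{3k}$.

Rounding the true positions to the grid changes the image by $O(1/L)$. Also $d_p-f_p=O_{\mathbb P}(\nu^{-1/2})$ and $f_p>0$. Comparing costs with the rounded configuration gives, for both problems,

$$(A\hat x+\beta)_p-f_p=O_{\mathbb P}(\nu^{-1/2}).$$

The entries of $A$ are bounded below, so the mass of $\hat x$ is bounded with probability tending to one. We may then replace $A$ by exact pixel integrals, with error $O(1/L)$.

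The nonnegative measures on the sensor with bounded mass and at most $k$ atoms form a weakly compact set. The image map is continuous and injective on it. Hence the estimated measure converges in probability to the true one. It has exactly $k$ atoms with probability tending to one, and $\hat\theta\to\theta$ after relabelling. Since the Jacobian is injective, $\hat\theta-\theta=O_{\mathbb P}(\nu^{-1/2})$.

Put $\eta_p=\sqrt\nu(d_p-f_p)$. These variables tend to independent $\mathcal N(0,f_p)$ variables. At the parameter $\theta+u/\sqrt\nu$, the cost multiplied by $\nu$ equals, up to a term independent of $u$,

$$\frac12\sum_pw_p(\bar J_p^Tu-\eta_p)^2+o_{\mathbb P}(1),$$

uniformly for bounded $u$. Here $w_p=1$ for (3) and $w_p=1/f_p$ for (4). The mesh of the grid in the variable $u$ tends to zero. The minimizer is therefore

$$u=\Big(\sum_pw_p\bar J_p\bar J_p^T\Big)^{-1}\sum_pw_p\bar J_p\eta_p+o_{\mathbb P}(1).$$

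This proves asymptotic normality. The covariances tend to (5) by dominated convergence of Riemann sums, since $J$ has Gaussian decay and $|J|/f\le C_\theta(1+|y|)$.

For the penalized problem, the optimal cost is at most $\lambda k+O_{\mathbb P}(1/\nu)$. A minimizer thus has a vanishing residual and, with probability tending to one, at most $k$ nonzero entries. By the compactness argument it has exactly $k$, and so it also solves (3). □
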